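\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\sA}{\mathsf A}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sG}{\mathsf G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[]{Efficient and Minimax Estimation in Fractional Brownian Markets with Time-Varying Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fractional Black--Scholes market with time-varying volatility, the price of a European call depends on the volatility through $\theta=\Var\int_0^1\sigma\,dB^H$. Lahiri and Sen (2017) proved a central limit theorem for the quadratic variation when $1/2<H<3/4$, but that statistic is in general inconsistent for $\theta$. We construct an estimator from $N$ high-frequency observations that is asymptotically normal around $\theta$ itself, for every $H\in(1/4,1)$, with the smallest possible variance. For $\beta$-H\"older volatility and $H\ne1/2$, we show that the minimax rate is $N^{-1/2}$ if and only if $H>1/4$ and $\beta\ge\max(1/2,5/4-2H)$. We find the exact minimax rate for all $H\in(0,1)$ when $\beta\ge1/2$, and its exponent when $\beta>\max(1/4,|H-1/2|)$.
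\end{abstract}
\maketitle

\section{\bf Introduction}

Fractional Brownian motion (fBm) is a standard way to bring dependence between returns into the Black--Scholes model. Elliott and Van der Hoek (2003) developed the resulting market with the Wick It\^o Skorohod integral, and Necula (2002) priced the European call for constant volatility. Lahiri and Sen (2017) let the volatility be a deterministic function $\sigma$ of time. They showed that it enters the price through
\[
\theta=\theta(\sigma)=\Var\Big(\int_0^1\sigma(t)\,dB^H_t\Big).
\]
Their main result, Theorem 5.3 of that paper, is a central limit theorem for the normalized quadratic variation of the log price, for $H\in(1/2,3/4)$, bounded $\sigma$ and zero drift. For continuous $\sigma$ its centering tends to $\int_0^1\sigma^2$. As they point out, the estimator is asymptotically biased for $\theta$. So the theorem does not give a confidence interval for the option price.

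The other high-frequency results known to us concern the spot volatility or local functionals such as $\int|\sigma|^p$, often for random $\sigma$. Corcuera, Nualart and Woerner (2006) proved central limit theorems for power variations. Higher order differences, which go back to Istas and Lang (1997), remove the restriction $H<3/4$; see Barndorff-Nielsen, Corcuera and Podolskij (2013) and Berzin, Latour and Le\'on (2014). Efficiency was studied by Brouste and Fukasawa (2018) for constant $\sigma$, and by Mykland and Zhang (2009) and Jacod and Rosenbaum (2013) for $H=1/2$. For $H\neq 1/2$, however, $\theta$ is nonlocal: it is a squared fractional Sobolev norm of $\sigma\chi_{[0,1]}$. Such norms have been estimated in density and white noise models by Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Singh, Sriperumbudur and P\'oczos (2018). We know of no central limit theorem, efficiency bound or minimax rate for $\theta$ with nonparametric $\sigma$ and $H\ne1/2$.

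This paper has two aims. The first is a central limit theorem centered at $\theta$. For $H>1/4$ and $\sigma$ H\"older of order $\beta>\max(1/2,5/4-2H)$ we obtain
\[
\sqrt N(\hat\theta-\theta)\Longrightarrow\mathcal N\Big(0,\;2\int_0^1\sigma^2(\Lambda\sigma)^2\Big),
\]
where $\Lambda$ is the covariance operator of fractional noise. The drift may be unknown, the variance can be estimated, and the variance is optimal.

The second aim is to find the limits of such a result. Put
\begin{equation}\label{rate}
r_N=N^{-\frac{4\beta+4H-2}{4\beta+1}}+
\begin{cases}N^{-1/2},&H>1/4,\\ (N^{-1}\log N)^{1/2},&H=1/4,\\ N^{-\frac{\beta+2H}{2\beta+1}},&H<1/4.\end{cases}
\end{equation}
For $\beta>\max(1/4,|H-1/2|)$ we show that the minimax risk is $r_NN^{o(1)}$. It has exact order $r_N$ if in addition $\beta\ge1/2$ or $H\le23/64$. The first term of \eqref{rate} is the familiar rate for quadratic functionals. The transition at $H=1/4$ comes from the endpoints of the time interval. A third obstruction comes from the behavior of $\sigma$ between observation times, and it excludes the rate $N^{-1/2}$ whenever $\beta<1/2$ and $H\ne1/2$. In particular that rate is impossible uniformly over bounded volatilities. For those we prove consistency when $H>1/2$. We also treat unknown $H$, a question raised by Lahiri and Sen.

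Section \ref{model} sets up the model, and section \ref{wick} removes the drift and the Wick correction. Section \ref{est} contains the estimator, the central limit theorem and the upper bounds. The lower bounds are in section \ref{low}. Section \ref{conc} lists what remains open. Background facts are in the Appendix.

\section{\bf Model}\label{model}

The stock price solves $dS_t=\mu(t)S_t\,dt+\sigma(t)S_t\,dB^H_t$ on $[0,1]$ in the Wick It\^o Skorohod sense, with deterministic $\mu\in L^1$ and $\sigma\ge0$. That is,
\begin{equation}\label{sol}
\log(S_t/S_0)=\int_0^t\mu+B^H(\sigma\chi_{[0,t]})-\tfrac12\|\sigma\chi_{[0,t]}\|^2 .
\end{equation}
Here $B^H(f)=\int f\,dB^H$ is the Wiener integral on the real Hilbert space $\HH$ with inner product
\[
\langle f,g\rangle=c_H\int_\R|\xi|^{1-2H}\hat f(\xi)\overline{\hat g(\xi)}\,d\xi,\qquad \hat f(\xi)=\int e^{-ix\xi}f(x)\,dx,
\]
and norm $\|\cdot\|$. The constant $c_H$ makes $\|\chi_{[0,1]}\|=1$. Functions on $[0,1]$ are extended by zero, so $\theta=\|\sigma\|^2$. We write $(\cdot,\cdot)$ for the inner product of $L^2[0,1]$ and $\|\cdot\|_p$ for Lebesgue norms. We observe $S$ at $t_i=i/N$, $0\le i\le N$. Except in Theorem \ref{ext}(b), $H$ is known.

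Let $\tilde r$ be the integrated interest rate. Under the risk-neutral measure $\mu$ is replaced by the interest rate, so the call with strike $K$ and maturity $1$ has initial price
\begin{equation}\label{price}
\mathcal C(\theta)=S_0\Phi(d_+)-Ke^{-\tilde r}\Phi(d_-),\qquad d_\pm=\frac{\log(S_0/K)+\tilde r\pm\theta/2}{\sqrt\theta}.
\end{equation}
This is a smooth, strictly increasing function of $\theta$. A confidence interval for $\theta$ therefore gives one for the price.

Fix $L>1$. About the drift we assume only that
\begin{equation}\label{drift}
|(a,\mu)|\le L\|a\sigma\|\quad\text{for all step functions $a$ on $[0,1]$.}
\end{equation}
This is the Cameron--Martin condition on $\mu/\sigma$, and it holds for $\mu=0$.

For $\beta=l+\gamma$ with $l$ an integer and $0<\gamma\le1$, let $\|\sigma\|_{C^\beta}$ be the sum of the sup norms of $\sigma,\dots,\sigma^{(l)}$ and the $\gamma$-H\"older constant of $\sigma^{(l)}$ on $[0,1]$. Let $\mathcal P(\beta,L)$ be the set of $(\mu,\sigma)$ with $\|\sigma\|_{C^\beta}\le L$, $\sigma\ge1/L$ and \eqref{drift}. For $\beta>(1/2-H)_+$, which makes $\theta$ finite, the minimax risk is
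\[
\mathcal R_N=\inf_{\tilde\theta}\ \sup_{\mathcal P(\beta,L)}E|\tilde\theta-\theta|.
\]
Unless stated otherwise we assume
\begin{equation}\label{stand}
\beta>\max(1/4,|H-1/2|),\qquad \|\sigma\|_{C^\beta}\le L,
\end{equation}
and put $\alpha=\min(\beta,1)$. Constants $c,C>0$ do not depend on $N$, $\mu$ or $\sigma$, and $N$ is large.

\section{\bf Regarding the Wiener integral and the Wick correction}\label{wick}

\subsection{The operator $\Lambda$}
Let $k(x)=H(2H-1)|x|^{2H-2}$. For $H=1/2$ we have $\HH=L^2$. Otherwise we have the standard formulas
\begin{equation}\label{ker}
\langle f,g\rangle=\begin{cases}\iint f(u)g(v)k(u-v)\,du\,dv,&H>1/2,\\[2pt]
-\frac12\iint_{\R^2}(f(u)-f(v))(g(u)-g(v))k(u-v)\,du\,dv,&H<1/2.\end{cases}
\end{equation}
If $f$ and $g$ have disjoint supports, the first formula holds for all $H$. For bounded $f\in\HH$ of compact support,
\begin{equation}\label{w}
\langle f,\chi_{[0,1]}\rangle=\int fw,\qquad w(x)=H\big(\sgn(x)|x|^{2H-1}-\sgn(x-1)|x-1|^{2H-1}\big).
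\end{equation}
When $\alpha>1-2H$, Fubini's theorem gives $\langle f,\sigma\rangle=(f,\Lambda\sigma)$ for $f\in C^\beta[0,1]$, where
\[
\Lambda\sigma(t)=\sigma(t)w(t)+\int_0^1(\sigma(u)-\sigma(t))k(t-u)\,du .
\]
Note that $w\in L^2[0,1]$ exactly when $H>1/4$.

\subsection{Removing the drift}
\begin{lemma}\label{shift}
Let $U$ be the Fourier multiplier $\frac12(1+i\cot(\pi H)\sgn\xi)$, which is bounded on $\HH$. For every step function $a$ on $[0,1]$,
\[
\int a\,d\log S=B^H(a\sigma)+\langle a\sigma,z\rangle,\qquad z=z_\mu-U\sigma,
\]
where $\|z_\mu\|\le L$, and $z_\mu=0$ if $\mu=0$. For $H>1/2$ this holds for every $\sigma\in L^2$.
\end{lemma}
\begin{proof}
By \eqref{drift} and the Riesz theorem, $(a,\mu)=\langle a\sigma,z_\mu\rangle$. The form $\langle f,Ug\rangle$ has symbol proportional to $(i\xi)^{1-2H}$, which is the Fourier transform of a distribution supported in $[0,\infty)$. So the form vanishes if $f$ is supported in $(-\infty,t]$ and $g$ in $[t,\infty)$. This is clear for smooth functions with separated compact supports, and it extends by mollification and continuity of translations. Also $\langle f,Uf\rangle=\frac12\|f\|^2$ for real $f$. Hence $\frac12\|\sigma\chi_{[0,t]}\|^2=\langle\sigma\chi_{[0,t]},U\sigma\rangle$. Insert this in \eqref{sol}.
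\end{proof}

Let $P_0$ denote the model in which $\int a\,d\log S=B^H(a\sigma)$. By the Cameron--Martin theorem, the true law is obtained from $P_0$ with the density $\exp(B^H(z)-\|z\|^2/2)$, and $\|z\|\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{transfer}
E|X|\le C\|X\|_{L^2(P_0)}
\end{equation}
for every random variable $X$. In particular, convergence in probability under $P_0$ implies the same under the true law. \emph{In the lemmas and proofs of section \ref{est}, moments are taken under $P_0$.}

\section{\bf Estimation of $\theta$ from discrete observations}\label{est}

\subsection{The estimator}
We estimate $\sigma$ with very little smoothing and insert the result in a quadratic form whose kernel vanishes near the diagonal. Leaving out the diagonal is a classical device; see Hall and Marron (1987).

A \emph{filter} of length $n$ and order $p\ge1$ is a function $a=\sum_{j=0}^{n-1}a^{(j)}\chi_{[j,j+1)}$ with $\|a\|=1$ such that $(1-x)^p$ divides $\sum a^{(j)}x^j$. It annihilates polynomials of degree less than $p$. Put $f_a(\lambda)=|\sum a^{(j)}e^{ij\lambda}|^2f_H(\lambda)$, where $f_H$ is the spectral density of fractional Gaussian noise. This function is bounded. For an integer $m\ge1$, $\eta=m/N$ and a grid point $t$, let
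\[
a_t(u)=\eta^{-H}a((u-t)/\eta),\qquad Y_t=\int a_t\,d\log S,\qquad Y^0_t=B^H(a_t).
\]
Then $\|a_t\|=1$, and $Y_t$ is observed when $a_t$ is supported in $[0,1]$. We take $m=1$ unless stated otherwise.

Let $M=\lfloor N/n\rfloor-1$ and $I_j=[(j-1)/M,j/M)$. For $1\le j\le M$ define
\begin{equation}\label{sighat}
Z_j=\frac1n\sum_{i=(j-1)n}^{jn-1}Y_{t_i}^2,\qquad T_j=\frac{\sqrt{Z_j}}{c_a},\qquad \hat\sigma=\sum_{j=1}^MT_j\chi_{I_j}.
\end{equation}
Let $Z_j^0,T_j^0$ be the same expressions in $Y^0$. The known constant $c_a=E\sqrt{Z_1^0}\ge\sqrt{2/\pi}$ makes $ET_j^0=1$.

Next we define the kernel. Put $h_0=N^{-1/(2\beta+1)}$. Take $h=h_0$ if $H<1/4$ and $\beta>1$, and $h=N^{-2/(4\alpha+1)}$ otherwise. Then $Nh=N^\kappa$ with $\kappa>0$. Fix an odd order $p\ge4/\kappa$. Let $q$ vanish outside $[1,2]$ and be, on $[1,2]$, the polynomial of degree at most $\lceil\beta\rceil$ with
\[
\int q=H,\qquad\int x^jq(x)\,dx=\frac{H(2H-1)}{2H-1+j}\quad(1\le j\le\lceil\beta\rceil).
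\]
Put
\[
k_h(x)=k(x)\chi_{\{|x|>h\}}+h^{2H-2}q(|x|/h),\qquad v_h(t)=\int_0^tk_h .
\]
We take $W(s,t)=k_h(s-t)$, except when $H<1/4$ and $\beta\le1$. In that case we correct at the endpoints. Let $\bar v$ be the mean of $v_h$ on $[0,h_0]$, let $v=(v_h-\bar v)\chi_{[0,h_0]}$ and $e=h_0^{-1}\chi_{[2h_0,3h_0]}$, and take
\[
W(s,t)=k_h(s-t)-W_0(s,t)-W_0(1-s,1-t),\qquad W_0=v\otimes e+e\otimes v .
\]
We regard $W$ as an operator on $L^2[0,1]$. The estimator is
\begin{equation}\label{thetahat}
\hat\theta=(\hat\sigma,W\hat\sigma).
\end{equation}

\subsection{Central limit theorem}
Call a sequence of filters of order $p$ and length $n\to\infty$ \emph{whitening} if $\sup f_a\le C$ and $f_a\to1$ in $L^2$. Such sequences are constructed in the Appendix.

\begin{theorem}\label{clt}
Let $H\in(1/4,1)$ and $\beta>\max(1/2,5/4-2H)$. Let $\sigma\in C^\beta$ be nonnegative and not identically zero, and assume \eqref{drift}. Use whitening filters of length $n=\lceil\log^2N\rceil$. Then
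\[
\sqrt N(\hat\theta-\theta)\Longrightarrow\mathcal N(0,V),\qquad V=2\int_0^1\sigma^2(\Lambda\sigma)^2\ge2\theta^2,
\]
and $\hat V=2\int_0^1\hat\sigma^2(W\hat\sigma)^2\to V$ in probability. The same holds, with centering $\theta(\sigma_N)$, along models satisfying \eqref{drift} with $0\le\sigma_N\to\sigma$ in $C^\beta$.
\end{theorem}

Thus the interval with endpoints $\mathcal C(\hat\theta\pm x\sqrt{\hat V/N})$ covers the option price with probability tending to $2\Phi(x)-1$.

\begin{proof}
We use Lemmas \ref{local}, \ref{quad} and \ref{kernel} below. Their bounds are uniform in $\sigma$, so the argument covers sequences as well. The inequality $V\ge2\theta^2$ follows from $\theta=(\sigma,\Lambda\sigma)$.

Since $\alpha>\max(1/2,5/4-2H)$, both $N^{-\alpha}$ and the number $\rho$ of Lemma \ref{kernel} are smaller than $N^{-1/2}$ by a power of $N$. The number $D$ of Lemma \ref{local} is $O(\log^6N)$. With $u=\hat\sigma-\sigma$ we have $\hat\theta=(\sigma,W\sigma)+2(u,W\sigma)+(u,Wu)$. The three lemmas give
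\[
\sqrt N(\hat\theta-\theta)=2\sqrt N(\hat\sigma-E\hat\sigma,W\sigma)+o_P(1)=2\sqrt N(\hat\sigma-E\hat\sigma,\Lambda\sigma)+o_P(1).
\]
The last step uses $W\sigma\to\Lambda\sigma$ in $L^2$ and $\Var(\hat\sigma,F)\le C\|F\|_2^2/N$.

Put $y_j=\sigma(j/M)\int_{I_j}\Lambda\sigma$. Since $\Lambda\sigma\in L^2$, we have $M\sum y_j^2\to V/2$ and $M\max y_j^2\to0$. By \eqref{freeze}, $T_j$ differs from $\sigma(j/M)T^0_j$ by $O((n/N)^\alpha)=o(N^{-1/2})$ in $L^2$. So we may replace $(\hat\sigma-E\hat\sigma,\Lambda\sigma)$ by $\sum y_j(T^0_j-1)$.

The gradient of $\sum y_j(T^0_j-Z^0_j/2)$ with respect to $Y^0$ has squared length
\[
n^{-1}\sum_j y_j^2\Big(c_a^{-1}-\sqrt{Z_j^0}\Big)^2 .
\]
As $EZ^0_j=1$ and $\Var Z_j^0\le C/n$, this has expectation $o(1/N)$. The covariance matrix of $Y^0$ has norm at most $\sup f_a$. The Poincar\'e inequality \eqref{gauss} now gives
\[
\sqrt N(\hat\theta-\theta)=\sum_ix_i\big((Y^0_{t_i})^2-1\big)+o_P(1),\qquad x_i=\sqrt N\,y_j/n\ \text{ for $i$ in block $j$}.
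\]
Here $\sum x_i^2\to V/2$ and $\max|x_i|\to0$. The autocorrelations $\varrho$ of $Y^0$ satisfy $\sum_{l\ne0}\varrho(l)^2=\|f_a-1\|_2^2/(2\pi)\to0$. So the variance $2\sum x_ix_{i'}\varrho(i-i')^2$ of the sum tends to $V$.

The sum is the centered Gaussian quadratic form of the operator $\mathsf K=\sum x_i\,a_{t_i}\otimes a_{t_i}$ on $\HH$, whose norm is at most $C\max|x_i|\to0$. Diagonalizing and applying Lyapunov's theorem gives the limit under $P_0$. Shifting $B^H$ by $z$ adds $2B^H(\mathsf Kz)+\langle z,\mathsf Kz\rangle=o_P(1)$ to the form, and the remainders stay $o_P(1)$ by \eqref{transfer}. This gives the limit under the true law.

Finally, $E\|Wu\|_2^2\le CD^2N\rho^2\to0$, so $W\hat\sigma\to\Lambda\sigma$ in $L^2$ in probability. By \eqref{bessel}, each $T_j$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and $n\ge\log^2N$ give $\|\hat\sigma-\sigma\|_\infty\to0$ in probability. Hence $\hat V\to V$.
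\end{proof}

Write the observed log returns as a linear image of a standard Gaussian vector. We say that an estimator $\hat\sigma$ has \emph{cost} $D\ge1$ if:
\begin{enumerate}
\item[(i)] its bias $b=E\hat\sigma-\sigma$ satisfies $\|b\|_\infty\le DN^{-\alpha}$;
\item[(ii)] it is a $DN^{-1/2}$-Lipschitz function of that vector, with values in $L^2[0,1]$;
\item[(iii)] $|\Cov(\hat\sigma(s),\hat\sigma(t))|\le D^2N^{-2\alpha}$ for $|s-t|\ge h$.
\end{enumerate}

\begin{lemma}\label{local}
Let $\sup f_a\le C$ and $n\le N^{\kappa/2}$. Then the estimator \eqref{sighat} has cost $D=Cn^3$, and (ii) holds with a constant in place of $D$.
\end{lemma}
\begin{proof}
We first prove three bounds for any $m$ with $nm\le CN^{\kappa/2}$. Put $\ell=nm/N$. By Lemma \ref{mult},
\begin{gather}
\|(\sigma-\sigma(s))a_t\|\le C\ell^\alpha\qquad(|s-t|\le C\ell),\label{freeze}\\
\Big\|\sigma\sum x_ia_{t_i}\Big\|^2\le C\Big\|\sum x_ia_{t_i}\Big\|^2\le Cm\sum x_i^2.\label{bessel}
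\end{gather}
For the last inequality, split the indices into residue classes modulo $m$. In each class the Gram matrix is Toeplitz with symbol $f_a$.

For $|s-t|\ge h/2$ write $\sigma a_t=\sigma(t)a_t+(\sigma-\sigma(t))a_t$, do the same for $\sigma a_s$, and use the first formula of \eqref{ker}. Lemma \ref{toep} gives $\|a\|_1\le Cn$, so $\|a_t\|_1\le Cn\eta^{1-H}$. In each term that contains $\sigma(t)a_t$ or $\sigma(s)a_s$ we may subtract from $k$ its Taylor polynomial of degree $p-1$. Since $(\ell/h)^p\le CN^{-2}$,
\begin{equation}\label{far}
|\Cov(Y_s,Y_t)|\le Cn^2(\eta/h)^{2-2H}\big((\ell/h)^p+\ell^{2\alpha}\big)\le Cn^2\ell^{2\alpha}.
\end{equation}

Now let $m=1$. The statistic $T_j$ uses data within distance $C\ell$ of $I_j$, and it is $Cn^{-1/2}$-Lipschitz in its $n$ arguments. So \eqref{freeze} gives $\|T_j-\sigma(s)T_j^0\|_{L^2}\le C\ell^\alpha$ for $s\in I_j$, and hence (i). The map $Y\mapsto\hat\sigma$ is $C(Mn)^{-1/2}$-Lipschitz, so \eqref{bessel} gives (ii). Finally \eqref{far} and the covariance inequality in \eqref{gauss} give (iii).
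\end{proof}

For a symmetric kernel $W$ put
\[
\Delta(W)=N^{-1}\|W\|_{L^2([0,1]^2)}+(N^{-2\alpha}+N^{-1/2-\alpha})\sup_t\int_0^1|W(s,t)|\,ds .
\]

\begin{lemma}\label{quad}
Let $\hat\sigma$ have cost $D$, let $u=\hat\sigma-\sigma$, and let $W$ be symmetric and vanish for $|s-t|<h$. Then
\[
\Var(u,F)\le D^2\|F\|_2^2/N,\quad E\|Wu\|_2^2\le D^2N\Delta(W)^2,\quad\|(u,Wu)\|_{L^2}\le3D^2\Delta(W).
\]
The first bound uses only (ii). Consequently
\begin{equation}\label{master}
\|(\hat\sigma,W\hat\sigma)-(\sigma,W\sigma)\|_{L^2}\le2|(b,W\sigma)|+2DN^{-1/2}\|W\sigma\|_2+3D^2\Delta(W).
\end{equation}
\end{lemma}
\begin{proof}
The first bound is the Poincar\'e inequality. Apply it to $F=W(\cdot,t)$, integrate in $t$, and add $\|Wb\|_2^2$, which is controlled by (i). This gives the second bound. The Poincar\'e inequality also gives
\[
\Var(u,Wu)\le4D^2N^{-1}E\|Wu\|_2^2\le4D^4\Delta(W)^2 .
\]
By (i) and (iii), $|Eu(s)u(t)|\le2D^2N^{-2\alpha}$ wherever $W\ne0$. So $|E(u,Wu)|\le2D^2\Delta(W)$.
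\end{proof}

\begin{lemma}\label{kernel}
For every $H\in(0,1)$,
\[
|(\sigma,W\sigma)-\theta|+N^{-1/2}\|W\sigma\|_2+\Delta(W)\le Cr_N,\qquad N^{-\alpha}\|W\sigma\|_1\le C(r_N+N^{-\beta}).
\]
Put $A=1+h^{2H-1}$ and $\rho=h^{2\alpha}A$. If $H>1/4$, then $|(\sigma,W\sigma)-\theta|+\Delta(W)\le C\rho\le Cr_N$. If also $\alpha>1/2$, then $W\sigma\to\Lambda\sigma$ in $L^2$, uniformly in $\sigma$.
\end{lemma}
\begin{proof}
We treat the kernel $k_h(s-t)$ first and the endpoint correction last. If $h=N^{-2/(4\alpha+1)}$, then $\rho\le Cr_N$ by \eqref{rate} and $\alpha>1/4$.

\emph{Bias.} Let $R(\tau)=\int_0^{1-\tau}\sigma(t)\sigma(t+\tau)\,dt$. By \eqref{ker}, for every $H$,
\[
\theta=2Hh^{2H-1}R(0)+2\int_0^h(R-R(0))k+2\int_h^1Rk,\qquad(\sigma,W\sigma)=2\int_0^1Rk_h .
\]
By the choice of $q$, the two right sides agree if $R$ is a polynomial of degree at most $\lceil\beta\rceil$. The identity
\[
2R(\tau)=2\int_0^1\sigma^2-\int_0^\tau\sigma^2-\int_{1-\tau}^1\sigma^2-\int_0^{1-\tau}(\sigma(t+\tau)-\sigma(t))^2dt
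\]
shows that $R$ is affine up to $O(\tau^{2\alpha})$. As $2\alpha+2H>1$, the bias is at most $Ch^{2\alpha+2H-1}\le C\rho$. If $\beta>1$, then
\[
R'(\tau)=-\sigma(1)\sigma(1-\tau)+\int_\tau^1\sigma(t-\tau)\sigma'(t)\,dt,
\]
and repeated differentiation gives $\|R'\|_{C^\beta}\le C$. The bias is then at most $Ch^{\beta+2H}$, which is at most $Cr_N$ when $H<1/4$ and $h=h_0$.

\emph{The quantity $\Delta(W)$.} We have $|k_h(x)|\le C|x|^{2H-2}\chi_{\{|x|\ge h\}}$, and $k=0$ if $H=1/2$. So
\begin{equation}\label{norms}
\sup_t\int|W(s,t)|\,ds\le CA,\qquad\|W\|_{L^2}\le Ch^{-1/2}A.
\end{equation}
If $h=N^{-2/(4\alpha+1)}$, then $N^{-1}=h^{2\alpha+1/2}\le h$, and so $\Delta(W)\le C\rho$. If $h=h_0$, then $\Delta(W)\le CN^{-1}h^{2H-3/2}\le Ch^{\beta+2H}$.

\emph{The function $W\sigma$.} We have
\begin{equation}\label{Ws}
W\sigma(t)=\sigma(t)\big(v_h(t)+v_h(1-t)\big)+\int_0^1(\sigma(s)-\sigma(t))k_h(t-s)\,ds .
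\end{equation}
Here $v_h(t)=Ht^{2H-1}$ for $t\ge2h$, and $|v_h(t)|\le Ct^{2H-1}\chi_{\{t\ge h\}}$. So on $[0,1]$ we have $\|v_h\|_1\le C$, while $\|v_h\|_2$ is at most $C$, $C\sqrt{\log N}$ or $Ch^{2H-1/2}$ according as $H>1/4$, $H=1/4$ or $H<1/4$.

The integral in \eqref{Ws} is bounded by $CJ$, where $J=1+\int_h^1\tau^{\alpha+2H-2}d\tau$. If $\alpha>1-2H$, then $J\le C$. Otherwise $\alpha=\beta<1$ and $J\le Ch^{\beta+2H-1}\log N$. In that case $N^{-1/2}$ and $N^{-\beta}$ are smaller than $h^\beta$ by a power of $N$, so $(N^{-1/2}+N^{-\beta})J\le C\rho$. This proves the bounds on $W\sigma$ in the cases without correction. The convergence to $\Lambda\sigma$ follows from \eqref{Ws}.

\emph{Endpoint correction.} Let $H<1/4$ and $\beta\le1$, so that $h\le h_0$. We have
\[
|\bar v|\le Ch_0^{2H-1},\quad\|v\|_1\le Ch_0^{2H},\quad\|v\|_2\le Ch^{2H-1/2},\quad\|v\|_\infty\le CA .
\]
Thus $W_0$ satisfies \eqref{norms}, and it vanishes for $|s-t|<h$. As $\int v=0$, we have $|(v,\sigma)|\le Ch_0^{\beta+2H}\le Cr_N$. This bounds the additional bias. Also $\|W_0\sigma\|_1\le C$.

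On $[0,h_0]$ we have $\sigma v_h-W_0\sigma=(\sigma-(e,\sigma))v_h+(e,\sigma)\bar v$. On $(h_0,1]$ it equals $\sigma v_h-(v,\sigma)e$. Since $N^{-1/2}=h_0^{\beta+1/2}$,
\[
N^{-1/2}\|\sigma v_h-W_0\sigma\|_2\le CN^{-1/2}\big(h_0^{2H-1/2}+h_0^\beta h^{2H-1/2}\big)\le C\big(h_0^{\beta+2H}+hh_0^{-1/2}\rho\big)\le Cr_N .
\]
The other endpoint is symmetric.
\end{proof}

\subsection{Rates for every Hurst parameter}

\begin{theorem}\label{upper}
Let $H\in(0,1)$ and $\beta>\max(1/4,|H-1/2|)$.

(a) With a fixed filter of order $p$, $\sup_{\mathcal P(\beta,L)}E|\hat\theta-\theta|\le C(r_N+N^{-\beta})$. This is at most $Cr_N$ if $\beta\ge1/2$ or $H\le23/64$.

(b) For every $\varepsilon>0$, $\mathcal R_N\le C_\varepsilon N^\varepsilon r_N$.
\end{theorem}
\begin{proof}
For (a), combine \eqref{transfer} and \eqref{master} with Lemmas \ref{local} and \ref{kernel}, using $|(b,W\sigma)|\le\|b\|_\infty\|W\sigma\|_1$. We have $N^{-\beta}\le r_N$ if $\beta\ge1/2$. The same holds for $H\le23/64$, because
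\[
\beta(4\beta+1)-(4\beta+4H-2)=(2\beta-3/4)^2+23/16-4H .
\]
For (b), only the case $H>1/4$, $\beta<1/2$ remains. There we use the estimator of Lemma \ref{alias} in \eqref{thetahat}. By \eqref{master} the risk is at most $Cm^2r_N$, with $m$ an arbitrarily small power of $N$.
\end{proof}

The term $N^{-\beta}$ appears because $Y_t$ weights the values of $\sigma$ within a sampling interval unevenly. We even out the weights by Richardson extrapolation over the step of the filter.

\begin{lemma}\label{alias}
Let $H>1/4$, $\beta<1/2$, $\sigma\ge1/L$ and $m=\lceil N^\varepsilon\rceil$ with $0<\varepsilon<\kappa/2$. There is an estimator of $\sigma$ of cost $Cm$ whose bias satisfies $|(b,W\sigma)|\le Cm^2\rho$. Here $C$ depends on $\varepsilon$.
\end{lemma}
\begin{proof}
Let $a$ be the $p$th difference filter, translated so that its support is centered at $0$. As $p$ is odd, it still jumps only at integers. By \eqref{w}, $\langle ga,a\rangle=\int g\omega$ with $\omega=a\sum_ja^{(j)}w(\cdot-j)$. The function $\omega$ is even and has integral $1$. It is a finite sum of terms $(\pm(x-j))_+^\gamma\varphi(x)$ with $j\in\mathbb Z$, $\gamma\in\{0,2H-1\}$ and $\varphi\in C_c^\infty$.

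Fix an integer $d\ge2/\varepsilon$. The standard expansion of Fourier integrals with algebraic singularities (Erd\'elyi, 1956, section 2.8) gives, for positive integers $\nu$,
\[
\hat\omega(2\pi\nu)=\sum_{0\le r<d}\big(c_r\nu^{-1-r}+c_r'\nu^{-2H-r}\big)+O(\nu^{-d}).
\]
Choose a real polynomial $\sum\lambda_lx^l$ that equals $1$ at $x=1$ and vanishes at $2^{-1-r}$ and $2^{-2H-r}$ for $0\le r<d$. Put $\eta=m/N$ and $\phi=\sum_l\lambda_l(2^l\eta)^{-1}\omega(\cdot/(2^l\eta))$. Then $\phi$ is even, has integral $1$, is supported in $[-\ell,\ell]$ with $\ell=C\eta$, and
\begin{equation}\label{rich}
|\hat\phi(2\pi\nu N)|\le C|\nu m|^{-d}\qquad(\nu\in\mathbb Z\setminus\{0\}).
\end{equation}

Let $Y_t^{(l)}$ be $Y_t$ computed with step $2^l\eta$. At grid points $t\in[\ell,1-\ell]$ put
\[
\hat\sigma(t)=\sqrt{\pi/2}\,\sum_l\lambda_l|Y^{(l)}_t| .
\]
At other points use the nearest such grid point. Each value is used on a set of length at most $C\eta$. So \eqref{freeze}--\eqref{far} show, as before, that the cost is $Cm$.

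By \eqref{freeze}, $0\le\|\sigma a_t\|^2-\langle\sigma a_t,a_t\rangle^2\le C\eta^{2\beta}$ and $\langle\sigma a_t,a_t\rangle\ge1/(2L)$. Hence $E\hat\sigma(t)=\phi*\sigma(t)+O(\eta^{2\beta})$ at the grid points above. Let $b_2$ be the step function formed by these error terms, and let $b_1=b-b_2$. We claim that
\begin{equation}\label{prim}
\sup_t\Big|\int_0^tb_1\Big|\le C\eta^{1+\beta}.
\end{equation}

Put $\psi=\phi-N\chi_{[-1/(2N),1/(2N)]}$ and $\Psi=N^{-1}\sum_{i\ge0}\psi(\cdot-i/N)$. Since $\|b_1\|_\infty\le C\eta^\beta$, we may discard intervals of length $C\eta$. It is then enough to bound
\[
\int\sigma(u)\big(\Psi(u-t')-\Psi(u-t'')\big)\,du
\]
for grid points $t'\le t''$ in $[\ell,1-\ell]$. The periodic function $\Pi=N^{-1}\sum_{i\in\mathbb Z}\psi(\cdot-i/N)$ has mean zero, and its other Fourier coefficients are those in \eqref{rich}. So $\|\Pi\|_\infty\le CN^{-2}$. The function $\Psi_0=\Psi-\Pi\chi_{(-1/(2N),\infty)}$ is supported in $[-\ell,\ell]$, and $\|\Psi_0\|_1\le C\ell$. As $\psi$ is even, $\Psi(u)+\Psi(-1/N-u)=\Pi(u)$. Thus $\Psi_0$ is odd about $-1/(2N)$ and has integral zero. Therefore $|\int\sigma(u)\Psi_0(u-t')\,du|\le C\ell^{1+\beta}$, and likewise for $t''$. This proves \eqref{prim}.

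The function $F=k_h*\sigma$ equals $W\sigma$ on $[0,1]$ and vanishes at infinity. The finite measure $k_h'$ has total mass zero. So the total variation of $F$ is at most
\[
\int\|\sigma(\cdot-\tau)-\sigma\|_1\,|k_h'|(d\tau)\le C\int\min(|\tau|,1)^\beta\,|k_h'|(d\tau)\le Ch^{\beta-1}A .
\]
Integrating by parts in $(b_1,F)$ and using $\eta\le mh$, we get
\[
|(b,W\sigma)|\le C\eta^{1+\beta}h^{\beta-1}A+C\eta^{2\beta}A\le Cm^2\rho. \qedhere
\]
\end{proof}

\subsection{Irregular $\sigma$ and unknown $H$}

\begin{theorem}\label{ext}
Use a fixed filter of order $p$ and assume \eqref{drift}.

(a) Let $H>1/2$ and construct $\hat\theta$ with $\beta=1$. Then $\hat\theta\to\theta$ in probability for every nonnegative $\sigma\in L^2[0,1]$.

(b) Let $H,\beta,\sigma$ be as in Theorem \ref{clt}, and let $\hat\theta(H')$ be the estimator computed with $H'$ in place of $H$. If $\hat H-H=O_P(N^{-1/2})$, then
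\[
\frac{\sqrt N}{\log N}\big(\hat\theta(\hat H)-\theta\big)=2\theta\sqrt N(\hat H-H)+o_P(1).
\]
One such $\hat H$ is $\frac12\log_2$ of the ratio of the mean squared second differences of $\log S$ at steps $2/N$ and $1/N$.
\end{theorem}
\begin{proof}
(a) By \eqref{ker}, $\|f\|^2\le C\ell^{2H-1}\|f\|_2^2$ if $f$ is supported in an interval of length $\ell$. Drive two volatilities $\sigma,\sigma'$ by the same $B^H$. Then
\[
E\|\hat\sigma-\hat\sigma'\|_2^2\le CN^{-1}\sum_i\|(\sigma-\sigma')a_{t_i}\|^2\le C\|\sigma-\sigma'\|_2^2 .
\]
By \eqref{norms} the operators $W$ are uniformly bounded on $L^2$, and $\theta$ is continuous on $L^2$. Approximate $\sigma$ by smooth positive functions, to which the proof of Theorem \ref{upper}(a) applies. This gives consistency under $P_0$, and hence under the true law.

(b) Replacing $H$ by $H'$ multiplies $\hat\sigma$ by $N^{H'-H}\zeta(H')$, where $\zeta$ is a smooth ratio of normalizing constants with $\zeta(H)=1$. So for $H'$ near $H$,
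\[
\hat\theta(H')=N^{2(H'-H)}\zeta(H')^2G(H'),\qquad G(H')=(\hat\sigma,W_{H'}\hat\sigma).
\]
The kernel $W_{H'}$ is holomorphic in $H'$. On a small complex disc around $H$, the bounds on $k_h$ and $v_h$ in Lemma \ref{kernel} hold with $\operatorname{Re}H'$ in place of $H$. There they give $\|W_{H'}\sigma\|_2+\Delta(W_{H'})\le C$. Applying \eqref{master} to real and imaginary parts, we get $E|G(H')|\le C$ on the disc. By Cauchy's formula, $\sup|G'|=O_P(1)$ on a smaller disc. Since $G(H)=\theta+O_P(N^{-1/2})$, we obtain $\hat\theta(\hat H)=N^{2(\hat H-H)}(\theta+O_P(N^{-1/2}))$. The expansion follows.

For the last claim take the second difference filter with $m=1,2$. By \eqref{freeze} and \eqref{bessel}, which hold for any order, the average of the $Y_{t_i}^2$ has mean $\int\sigma^2+O(N^{-\alpha})$ and variance $O(1/N)$.
\end{proof}

\section{\bf Lower bounds}\label{low}

All lower bounds are proved with $\mu=0$. Fix a positive $\sigma$. Let $\mathcal V\subset\HH$ be the $N$-dimensional space of the functions $a\sigma$ with $a$ constant on the sampling intervals. For a function $g$, define operators on $\mathcal V$ by
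\[
\langle\sG_gf,f'\rangle=\langle gf,f'\rangle,\qquad\sA_g=\sG_g+\sG_g^*,\qquad\langle\sQ_gf,f'\rangle=\langle gf,gf'\rangle .
\]
Note that $\sG_g^*\sG_g\le\sQ_g$. Express the observations in an orthonormal basis of $\mathcal V$ and subtract their mean under $\sigma$. Under the volatility $\sigma(1+g)$ they have law $\mathcal N(d_g,I+\sA_g+\sQ_g)$. Let $|H-1/2|<\gamma\le1$ and $\|g\|_{C^\gamma}\le1$. By Lemmas \ref{shift} and \ref{mult},
\begin{equation}\label{small}
|d_g|+\|\sG_g\|_{op}+\|\sQ_g\|_{op}^{1/2}\le C\|g\|_{C^\gamma}.
\end{equation}

Let $e_i=N^H\chi_{[t_i,t_{i+1})}$, with Gram matrix $\Gamma$. If $g$ is smooth on each sampling interval, let $\epsilon_i$ be the supremum of $|g|+|g'|/N$ on the $i$th one. Lemma \ref{mult} for $|i-j|\le1$, and \eqref{ker} otherwise, give
\begin{equation}\label{entries}
|\langle ge_i,ge_j\rangle|\le C\epsilon_i\epsilon_j(1+|i-j|)^{2H-2}.
\end{equation}
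We write $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Efficiency}

\begin{theorem}\label{eff}
Let $H,\beta,\sigma$ be as in Theorem \ref{clt}, with $\sigma>0$. For a real trigonometric polynomial $g$ put $\sigma_{N,g}=\sigma(1+g/\sqrt N)$. Let $\mathcal L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then all estimators $\tilde\theta$ satisfy
\[
\sup_{\mathcal I}\ \liminf_{N\to\infty}\ \max_{g\in\mathcal I}E_{\sigma_{N,g}}\mathcal L\big(\sqrt N(\tilde\theta-\theta(\sigma_{N,g}))\big)\ge E\mathcal L(\mathcal N(0,V)),
\]
where $\mathcal I$ runs over finite sets. The estimator of Theorem \ref{clt} attains equality.
\end{theorem}
\begin{proof}
By \eqref{small}, under $\sigma_{N,g}$ the mean of the normalized observation vector $X$ is $O(N^{-1/2})$. Its covariance is $I+\sA_g/\sqrt N$ up to $O(N^{-1/2})$ in Frobenius norm, and $\|\sA_g\|_{op}$ is bounded. Expanding the Gaussian density, the log likelihood ratio with respect to $\sigma$ is
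\[
\frac{X^\top\sA_gX-\tr\sA_g}{2\sqrt N}-\frac{\|\sA_g\|_F^2}{4N}+o_P(1).
\]
Lemma \ref{fisher} shows that $\|\sA_g\|_F^2/N\to4\int g^2$. So the first term, which is linear in $g$, tends in law to $\mathcal N(0,2\int g^2)$. The model is therefore locally asymptotically normal with inner product $2(g,g')$.

Also $\sqrt N(\theta(\sigma_{N,g})-\theta)\to2\langle g\sigma,\sigma\rangle=2(g,\sigma\Lambda\sigma)$. Trigonometric polynomials are dense in $L^2$, so this linear functional has squared norm $V$. The inequality is now the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Equality follows from the last statement of Theorem \ref{clt}.
\end{proof}

\begin{lemma}\label{fisher}
For a real trigonometric polynomial $g$, $\|\sA_g\|_F^2=4N\int_0^1g^2+o(N)$.
\end{lemma}
\begin{proof}
We have $\|\sA_g\|_F^2=4\tr\sG_g^2+\|\sG_g-\sG_g^*\|_F^2$. Let $\bar g$ equal $g(t_i)$ on $[t_i,t_{i+1})$. Multiplication by $\bar g$ maps $\mathcal V$ to itself, with eigenvalues $g(t_i)$. For $f=\sigma\sum x_ie_i$, Lemmas \ref{mult} and \ref{toep} give
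\[
\|(g-\bar g)f\|\le CN^{-1}\sum|x_i|\le CN^{-1/2}|x|\le CN^{-1/2+(1/2-H)_+}\|f\| .
\]
So $\sG_g$ is within $o(1)$ of this multiplication in operator norm. Hence $\tr\sG_g^2=N\int g^2+o(N)$.

It remains to show that the form $\langle gf,f'\rangle-\langle f,\bar{\mathstrut g}_*f'\rangle$, where $\bar g_*$ denotes the complex conjugate of $g$, is compact on the elements of the complexified $\HH$ supported in $[0,1]$. This suffices, because the compressions of a compact operator to $N$-dimensional subspaces have squared Frobenius norm $o(N)$. By linearity we may take $g(u)=e^{i\lambda u}$. The form is then
\[
c_H\int\big(|\xi+\lambda|^{1-2H}-|\xi|^{1-2H}\big)\hat f(\xi)\overline{\hat f'(\xi+\lambda)}\,d\xi .
\]
The part with $|\xi|>R$ has norm $O(1/R)$. The part with $|\xi|\le R$ is compact by the Arzel\`a--Ascoli theorem, since $\hat f$ and its derivative are bounded by $C_R\|f\|$ on bounded intervals.
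\end{proof}

\subsection{Minimax rates}
From now on the base volatility is $\sigma=1$. By \eqref{w},
\begin{equation}\label{expand}
\theta(1+g)=1+2(g,w)+\|g\|^2 .
\end{equation}
We use the usual testing bound. Suppose that a prior on $\mathcal P(\beta,L)$ gives probability at least $1/2$ to $\theta\ge1+x$, and that its mixture law is within $1/4$ of the law under $\sigma=1$ in total variation. Considering the event $\{\tilde\theta<1+x/2\}$ gives $\mathcal R_N\ge x/16$.

\begin{theorem}\label{lower}
For $H\in(0,1)$ and $\beta>\max(1/4,|H-1/2|)$ we have $\mathcal R_N\ge cr_N$. Hence $\mathcal R_N=r_NN^{o(1)}$, and $\mathcal R_N\asymp r_N$ if $\beta\ge1/2$ or $H\le23/64$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Theorem \ref{upper}. Let $\delta>0$ be a small constant and fix $\gamma\in(|H-1/2|,\alpha)$. Every $g$ below satisfies $\|g\|_{C^\beta}\le C\delta$ and $\|g\|_{C^\gamma}\to0$. So $1+g$ is admissible and the left side of \eqref{small} tends to zero.

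For constant $g=\delta N^{-1/2}$ we have $\sA_g+\sQ_g=(2g+g^2)I$. By \eqref{tv}, $\mathcal R_N\ge cN^{-1/2}$. This settles $H\ge1/2$, so let $H<1/2$. By Lemma \ref{toep} and \eqref{entries},
\begin{equation}\label{frob}
\|\sA_g\|_F^2+\|\sQ_g\|_F^2\le C\tr\sQ_g=C\sum_{i,j}(\Gamma^{-1})_{ij}\langle ge_i,ge_j\rangle\le C\sum_i\epsilon_i^2 .
\end{equation}
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$.

\emph{Endpoints.} For $H<1/4$ take $g(t)=\delta h_0^\beta\psi(t/h_0)$. For $H=1/4$ take
\[
g(t)=\frac{\delta}{\sqrt{N\log N}}\sum_{2\le2^j\le N^{1/(4\beta+2)}}2^{j/2}\psi(2^jt-1).
\]
In both cases $\sum\epsilon_i^2\le C\delta^2$. Since $w(t)\ge Ht^{2H-1}$ on $(0,1)$, the term $(g,w)$ is at least $c\delta h_0^{\beta+2H}$ in the first case and $c\delta(N^{-1}\log N)^{1/2}$ in the second. With \eqref{expand}, \eqref{frob} and \eqref{tv}, this gives the second term of \eqref{rate}.

\emph{Random signs.} We use the method of Ingster; see Ingster and Suslina (2003). Let $\nu=\lceil N^{2/(4\beta+1)}\rceil\le N$ and $\epsilon=\delta\nu^{-\beta}$. Put $g_x(t)=\epsilon\sum_{j=0}^{\nu-1}x_j\psi(\nu t-j)$, where the $x_j$ are independent symmetric signs, and write $\sA_x,\sQ_x$ for the corresponding operators. Restricting \eqref{ker} to the diagonal squares of side $1/\nu$ gives
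\[
\|g_x\|^2\ge c\epsilon^2\nu^{1-2H}\ge c\delta^2N^{-(4\beta+4H-2)/(4\beta+1)} .
\]
Also $(g_x,w)\ge0$ with probability at least $1/2$. It remains to bound the total variation distance.

From \eqref{ker} we get $\|g_xf\|^2\le C\epsilon^2(\|f\|^2+\nu^{1-2H}\|f\|_2^2)$. By Lemma \ref{toep}, the $j$th largest eigenvalue of the form $\|f\|_2^2$ on $\mathcal V$ is at most $Cj^{2H-1}$. Therefore, by \eqref{stand},
\[
\|\sQ_x\|_F^2\le C\epsilon^4\sum_{j=1}^N\big(1+(\nu/j)^{2-4H}\big)\le C\epsilon^4(N+\nu^{2-4H})\log N\to0
\]
uniformly in $x$. By \eqref{tv} we may replace the law under $1+g_x$ by $\mathcal N(0,I+\sA_x)$. The chi-square divergence of the mixture of these laws from $\mathcal N(0,I)$ is $E\det(I-\sA_x\sA_{x'})^{-1/2}-1$, where $x'$ is an independent copy of $x$.

The Schatten $4$-norm of $\sA_x$ is at most $2\|\sQ_x\|_F^{1/2}$. So $\|\sA_x\sA_{x'}\|_F\to0$, and
\[
\det(I-\sA_x\sA_{x'})^{-1/2}=\exp\big(\tfrac12\tr\sA_x\sA_{x'}+o(1)\big)
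\]
uniformly. By \eqref{frob} and linearity, $\|\sA_x\|_F\le C\epsilon\sqrt{N/\nu}\,|x|$ for all $x\in\R^\nu$. Given $x'$, the trace is thus a linear form in $x$ of norm at most $C\epsilon^2N/\sqrt\nu\le C\delta^2$. By Hoeffding's lemma, the divergence is at most $e^{C\delta^4}-1+o(1)$. This is small for small $\delta$.
\end{proof}

\subsection{When the rate $N^{-1/2}$ is attainable}

\begin{theorem}\label{iff}
Let $H\ne1/2$ and let $\beta>(1/2-H)_+$ be arbitrary. If $H>1/4$ and $\beta\ge\max(1/2,5/4-2H)$, then $\mathcal R_N\asymp N^{-1/2}$. In all other cases $\sqrt N\,\mathcal R_N\to\infty$.
\end{theorem}
\begin{proof}
Theorem \ref{lower} covers everything except $H>1/4$, $\beta<1/2$. In that case we hide a constant change of the volatility behind an oscillation whose period is the sampling step.

Let $\psi=-\Psi'$ with $\Psi\in C_c^\infty(0,1)$, extended with period $1$. For $\tau>0$ put
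\[
g(t)=\tau N^{-1/2}(1-\psi(Nt)).
\]
Then $\|g\|_{C^\gamma}\to0$ for every $\gamma<1/2$. So $1+g$ is admissible, and the left side of \eqref{small} tends to zero. As $\int_0^1w=1$ and $\psi$ has mean zero, \eqref{expand} gives $\theta(1+g)\ge1+\tau N^{-1/2}$ for large $N$. By \eqref{entries} and Lemma \ref{toep},
\[
\|\sQ_g\|_F^2\le C_{\tau,\psi}\,N^{(2-4H)_+}N^{-1}\sum_{j=1}^Nj^{4H-4}\to0 .
\]

Write $T(\varphi)$ for the $N\times N$ Toeplitz matrix with symbol $\varphi$, so that $\Gamma=T(f_H)$. By \eqref{w} and scaling, the matrix $(\langle\sA_ge_i,e_j\rangle)$ is $\tau N^{-1/2}T(2f_H-\varphi_\psi)$, where
\[
\varphi_\psi(\lambda)=\sum_{j\in\mathbb Z}e^{ij\lambda}\int_0^1\psi(x)\big(w(x-j)+w(x+j)\big)dx .
\]
Put $[\varphi]=\sup_NN^{-1/2}\|\Gamma^{-1/2}T(\varphi)\Gamma^{-1/2}\|_F$. Then $\|\sA_g\|_F\le\tau[2f_H-\varphi_\psi]$.

As $H>1/4$, Lemma \ref{toep} gives $\tr\Gamma^{-2}\le CN$, and so $[\varphi]\le C\|\varphi\|_\infty$. If $H>1/2$ and $0\le\varphi\le f_H$, the matrix $\Gamma^{-1/2}T(\varphi)\Gamma^{-1/2}$ lies between $0$ and $I$. Its squared Frobenius norm is then at most its trace, so $[\varphi]^2\le C\int\varphi$.

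For $H<1/2$ the function $f_H$ is continuous and vanishes at $0$. For $H>1/2$ we can make it so by a cutoff near $0$, with an arbitrarily small error in $[\,\cdot\,]$. By Lemma \ref{dense} we can therefore choose $\psi$, depending on $\tau$ but not on $N$, with $\tau[2f_H-\varphi_\psi]$ as small as we please. Now \eqref{tv} and the testing bound give $\liminf\sqrt N\,\mathcal R_N\ge\tau/16$. Since $\tau$ is arbitrary, the theorem follows.
\end{proof}

The last lemma derives approximation from unique continuation by duality, as Ghosh, Salo and Uhlmann (2020) do for the fractional Laplacian.

\begin{lemma}\label{dense}
Let $H\ne1/2$. Every real, even, continuous function on the circle that vanishes at $0$ is a uniform limit of functions $\varphi_\psi$.
\end{lemma}
\begin{proof}
The $j$th coefficient of $\varphi_\psi$ is $\int\Psi(x)(w'(x-j)+w'(x+j))\,dx=O(|j|^{2H-3})$, so $\varphi_\psi$ is continuous. Let an even finite signed measure annihilate all $\varphi_\psi$, and let $c_j$ be its Fourier coefficients, which are bounded. Since $w'(x)=k(x)-k(x-1)$ away from $0$ and $1$,
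\[
\sum_{j\in\mathbb Z}c_j\big(k(x-j)-k(x-j-1)\big)=0\qquad(0<x<1).
\]
Continue each $k(x-j)$ from $(0,1)$ to a holomorphic function $k_j$ on $(\mathbb C\setminus\R)\cup(0,1)$. As $|j|\to\infty$, $k_j-k_{j+1}=O(|j|^{2H-3})$ uniformly on bounded sets. So the series is holomorphic and vanishes identically.

At the point $j+iy$ with $y\downarrow0$, everything stays bounded except $(c_j-c_{j-1})k_j$. Since $|k_j(j+iy)|=H|2H-1|y^{2H-2}$, we get $c_j=c_{j-1}$ for all $j$. So the measure is a multiple of the point mass at $0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\section{\bf Conclusions}\label{conc}

For $H>1/4$ and sufficiently smooth volatility, the parameter that determines the option price can be estimated efficiently at rate $N^{-1/2}$, with feasible confidence intervals. Theorem \ref{iff} shows that, for $H\ne1/2$, neither the threshold on $H$ nor the threshold on $\beta$ can be lowered if this rate is to hold uniformly. For $H\le1/4$ we have found the exact minimax rate for every $\beta>1/2-H$.

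\subsection{Future directions}
\begin{enumerate}
\item When $N^{-\beta}$ is of larger order than $r_N$, we have determined the risk only up to a factor $N^{o(1)}$. By Theorem \ref{iff}, this factor is unbounded if $r_N\asymp N^{-1/2}$ and $H\neq1/2$.
\item We have not determined the exponent for $\beta\le\max(1/4,H-1/2)$.
\item Random volatility, observation noise and jumps are not treated.
\end{enumerate}

\subsection{Comments}
\begin{itemize}
\item Bj\"ork and Hult (2005) have questioned the economic meaning of the Wick integral. Our theorems on $\theta$ also hold if the last term of \eqref{sol} is dropped. One only replaces $U$ by $0$.
\item The factor $\log N$ in Theorem \ref{ext}(b) is the loss that Brouste and Fukasawa (2018) showed to be unavoidable for the scale of fractional Gaussian noise when $H$ is unknown.
\end{itemize}

\section{\bf Appendix}

\subsection{Multiplication in $\HH$}
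\begin{lemma}\label{mult}
Let $|H-1/2|<\gamma\le1$. Let $f\in\HH$ be supported in an interval $I$ of length $\ell$, and let $g$ have $\gamma$-H\"older constant $[g]_\gamma$ on $I$. Then $\|gf\|\le C(\sup_I|g|+\ell^\gamma[g]_\gamma)\|f\|$.
\end{lemma}
\begin{proof}
By scaling take $I=[0,1]$, and extend $g$ by constants. Put $s=1/2-H$. For $f$ supported in $I$, the norm $\|f\|$ is equivalent to the norm of the Sobolev space $H^s(\R)$. For $s>0$ this holds because \eqref{ker} gives $\|f\|^2\ge\int_If^2w\ge c\|f\|_2^2$. For $s<0$ it holds because $|\hat f(\xi)|\le C\|f\|_{H^s}$ for $|\xi|\le1$ and $|\xi|^{2s}$ is locally integrable. Multiplication by $g$ is bounded on $H^{|s|}$, by the double integral formula for its norm and $\gamma>|s|$. By duality it is bounded on $H^{-|s|}$.
\end{proof}

\subsection{Fractional Gaussian noise}
The spectral density $f_H$ is normalized so that $\Gamma_{jl}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-l)\lambda}f_H(\lambda)\,d\lambda$. It is even and continuous away from $0$, and $f_H(\lambda)\asymp|\lambda|^{1-2H}$.

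To construct whitening filters, note that $\varphi=|1-e^{i\lambda}|^{2p}f_H$ is continuous and positive away from $0$. For $0<\varepsilon<1$, the Weierstrass theorem gives a real polynomial $P$ with $\big||P(e^{i\lambda})|^2(\varphi+\varepsilon)-1\big|\le\varepsilon$. Then $|P|^2\varphi\le2$, and $|P|^2\varphi\to1$ almost everywhere as $\varepsilon\to0$. Let $\varepsilon\to0$ so slowly that $(1-x)^pP(x)$ has degree less than $n$. Take its coefficients, pad them with zeros, and normalize.

\begin{lemma}\label{toep}
The $j$th smallest eigenvalue of the $N\times N$ matrix $\Gamma$ is at least $c(j/N)^{(1-2H)_+}$. The entries of $\Gamma^{-1}$ are bounded by $C$.
\end{lemma}
\begin{proof}
The first claim is clear for $H\ge1/2$. For $H<1/2$ we use the argument of Li and Yau (1983). Write $\hat x(\lambda)=\sum x_le^{il\lambda}$, and let $F$ be the sum of $|\hat x|^2$ over the first $j$ orthonormal eigenvectors. Then $F\le N$ and $\frac1{2\pi}\int F=j$. So at least half of the mass of $F$ lies in $|\lambda|\ge\pi j/(2N)$. The sum of the first $j$ eigenvalues is therefore $\frac1{2\pi}\int Ff_H\ge cj(j/N)^{1-2H}$.

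For the second claim, the Cauchy--Schwarz inequality gives $x_l^2\le(\frac1{2\pi}\int|\hat x|)^2\le x^\top\Gamma x\cdot\frac1{2\pi}\int f_H^{-1}$. This bounds the diagonal of the positive definite matrix $\Gamma^{-1}$, and hence all its entries.
\end{proof}

\subsection{Gaussian inequalities}
Let $X$ be a standard Gaussian vector and let $(Y,Y')$ be jointly Gaussian. We use the Poincar\'e inequality for locally Lipschitz $F$, and the covariance inequality for Lipschitz $F,G$ that follows from Gaussian interpolation:
\begin{equation}\label{gauss}
\begin{gathered}
\Var F(X)\le E|\nabla F(X)|^2,\\
|\Cov(F(Y),G(Y'))|\le\sum_{i,j}\|\partial_iF\|_\infty\|\partial_jG\|_\infty|\Cov(Y_i,Y'_j)| .
\end{gathered}
\end{equation}
For symmetric matrices $\mathsf M,\mathsf M'$ of operator norm at most $1/2$, Pinsker's inequality gives
\begin{equation}\label{tv}
d_{TV}\big(\mathcal N(d,I+\mathsf M),\mathcal N(0,I+\mathsf M')\big)\le C\big(|d|+\|\mathsf M-\mathsf M'\|_F\big).
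\end{equation}

\end{document}
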